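# Window rounding: the optimal approximation factor for learning with the SLIDE fairness penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate fairness penalty is useful only if it can be minimized. Kim, Ohn, Kim and Kim (2022) enforce uniform individual fairness (UIF) with tolerance $\gamma$ through SLIDE, a non-convex ramp of width $\tau$. Their statistical theory needs a small $\tau$, while computation favors a large one. In this paper, we determine the computational price of a narrow ramp for unrestricted models with scores in $[-F,F]$. We ask by what factor the fairness penalty must be relaxed for an efficient algorithm to match the optimal risk. Up to absolute constants, the answer is
$$
1+\frac{F}{\max(\gamma,\tau)}+\log_+\frac{\gamma}{\tau}.
$$
The upper bound comes from a new rounding of a linear program. The lower bound assumes the Unique Games Conjecture, and holds for the logistic loss and the Euclidean distance when $\gamma\le 1$ and $F\ge3\gamma$. In contrast, every convex surrogate loses a factor of order $1/\tau$.

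## 1. Introduction

Prediction models are now used in lending, hiring and admissions, where similar people are expected to receive similar scores. This requirement is called individual fairness (Dwork et al., 2012). If no exception is allowed, it is a convex constraint on the scores. If a small fraction of exceptions is allowed, the learner must also choose who the exceptions are, and convexity is lost.

Kim et al. (2022) introduce a constraint of the second kind, called uniform individual fairness (UIF). It counts the individuals whose score can be changed by more than $\gamma$ by a small perturbation of the input. They replace the count by SLIDE, a ramp of width $\tau$, and derive convergence rates for an exact minimizer as $\tau\to0$. They remark that a wider ramp should be easier to optimize, and in practice they run local methods from random or hinge-based initial solutions.

The question of this paper is how the difficulty of the optimization depends on $\tau$. The convex relaxation of the ramp loses a factor of order $1/\tau$. If this loss were unavoidable, a narrow ramp would have no worst-case advantage over the hinge for any efficient learner.

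Work on fair learning does not settle this. Yao et al. (2024) and Khatti et al. (2025) bound the gap between a non-convex surrogate and the original constraint, and Song et al. (2026) study Fisher consistency. Those results describe a solution once it has been found. The efficient methods of Dwork et al. (2012) and Petersen et al. (2021) solve convex problems. Rothblum and Yona (2018) allow exceptions, but their efficient learner uses a hinge and loses a factor inversely proportional to the permitted slack.

The closest algorithmic results concern labeling problems on graphs. Convex penalties on score differences can be minimized exactly (Hochbaum, 2001). Metric penalties have nearly logarithmic approximations (Kleinberg and Tardos, 2002), and the truncated linear penalty has a constant one (Chekuri et al., 2004). Our penalty vanishes on differences up to $\gamma$, so it is not within any finite factor of a metric, and these guarantees do not apply. On the negative side, Lee (2017) proves that length-bounded vertex cuts are hard to approximate within a factor linear in the length. We adapt his construction for the term $F/\max(\gamma,\tau)$. To our knowledge, the logarithmic term is new in both the upper and the lower bound.

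The results are the following.

- We give a polynomial-time algorithm, window rounding, whose factor grows like $\log(1/\tau)$. It also applies to UIF itself. The factor does not depend on the sample size, the dimension or the number of neighbors.
- We show that minimizing a convex surrogate cannot improve on the order $1/\tau$.
- We prove, under the Unique Games Conjecture, that window rounding is optimal up to a constant in $F$, $\gamma$ and $\tau$ simultaneously.

## 2. Learning under uniform individual fairness: Review

Consider a training sample of size $n$ with labels in $\{-1,1\}$. Let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ be its distinct inputs. Let $p_i$ be the fraction of the sample at $\mathbf x_i$, and $\eta_i$ the frequency of the label $1$ there.

A *model* is any function $f:\mathbb R^d\to[-F,F]$. We impose no architecture, so that all computational difficulty comes from the fairness penalty. The empirical logistic risk is
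$$
L_n(f)=\sum_i p_i\,\ell_{\eta_i}(f(\mathbf x_i)),\qquad \ell_\eta(s)=\log(1+e^s)-\eta s .
$$
Our upper bounds use only that these losses are convex and 1-Lipschitz.

### 2.1 The fairness constraint and its surrogate

Fix a norm and $\epsilon,\gamma,\tau>0$, and put
$$
\omega_i(f)=\sup_{\|\mathbf v-\mathbf x_i\|\le\epsilon}|f(\mathbf v)-f(\mathbf x_i)|,\qquad \nu_\tau(z)=\min(1,z_+/\tau).
$$
The empirical UIF and its SLIDE surrogate are
$$
\phi_n(f)=\sum_i p_i\,\mathrm I(\omega_i(f)>\gamma),\qquad
\phi^{\rm slide}_{n,\tau}(f)=\sum_i p_i\,\nu_\tau(\omega_i(f)-\gamma).
$$
Kim et al. (2022) train models by minimizing $L_n+\lambda\phi^{\rm slide}_{n,\tau}$ for a multiplier $\lambda>0$.

### 2.2 Learning algorithms and their factors

Much of the risk is irreducible, so a guarantee that multiplies the risk says little. We relax only the penalty, as in the multiplier-preserving approximations of Jain and Vazirani (2001). We say that $\hat f$ has *factor $C$ with slack $\delta$* if, for every model $f$,
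$$
L_n(\hat f)+\lambda\phi^{\rm slide}_{n,\tau}(\hat f)\le L_n(f)+C\lambda\phi^{\rm slide}_{n,\tau}(f)+\delta. \tag{1}
$$

The baseline is the hinge relaxation, which replaces $\nu_\tau(z)$ by $z_+/\tau$. For $z\le 2F$,
$$
\nu_\tau(z)\le z_+/\tau\le\max(1,2F/\tau)\,\nu_\tau(z).
$$
Its minimizer therefore has factor $\max(1,2F/\tau)$ with no slack. Further descent on the SLIDE objective preserves this guarantee.

## 3. Window rounding: A new algorithm for the SLIDE

### 3.1 Proposed algorithm

A *triple* $(a,s,b)$ satisfies $-F\le a\le s\le b\le F$. It has *score* $s$, *interval* $[a,b]$ and *radius* $r=\max(b-s,s-a)$. It represents the infimum, the central value and the supremum of a model on an $\epsilon$-ball. Triples $(a_i,s_i,b_i)_{i\le m}$ are *consistent* if
$$
a_i\le s_j\le b_i\ \text{ when }\|\mathbf x_i-\mathbf x_j\|\le\epsilon,\qquad
a_i\le b_j\ \text{ when }\|\mathbf x_i-\mathbf x_j\|\le2\epsilon. \tag{2}
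$$
By Lemma 1 in the Appendix, optimizing over models is equivalent to optimizing over consistent triples.

Fix a step $\theta>0$ such that $\gamma/\theta$ is an integer, and put
$$
J=\max\{0,\lceil\log_2(\gamma/\tau)\rceil\},\qquad C^*=\frac{8F}{\max(\gamma,\tau)}+4J+16 .
$$

**Step 1: a linear program.** For each $i$, the unknown is the law of a random triple $(A_i,S_i,B_i)$ with entries in $\theta\mathbb Z$. Let $r_i$ be its radius. Each inequality in (2) is imposed as stochastic dominance between the corresponding marginal laws, which is a family of linear constraints. We minimize
$$
\sum_i p_i\,\mathbf E\{\ell_{\eta_i}(S_i)+C^*\lambda\,\nu_\tau(r_i-\gamma)\}. \tag{3}
$$

**Step 2: a point in every interval.** Draw $\xi$ uniformly from $\theta\mathbb Z\cap[0,\gamma)$ and toss one fair coin. Consider the nested grids
$$
\Lambda_j=\xi+\gamma2^{-j}\mathbb Z,\qquad j=0,\dots,J.
$$
For $a\le b$, find the coarsest grid that meets $[a,b]$. Let $\operatorname{sel}(a,b)$ be its leftmost point in $[a,b]$ on heads, and its rightmost point on tails. If no grid meets $[a,b]$, let $\operatorname{sel}(a,b)=(a+b)/2$.

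**Step 3: a window of half the mass.** Draw $U$ uniformly from $(0,1/2]$. For a random variable $X$ with quantile function $Q_X$, define
$$
R(X)=\operatorname{sel}\big(Q_X(U),\,Q_X(U+\tfrac12)\big). \tag{4}
$$
The three random choices are independent, and are shared by all individuals. We output the triples $(R(A_i),R(S_i),R(B_i))$.

The standard rounding for convex penalties takes a single common quantile (Chekuri et al., 2004). It fails here because moving a little mass can move every quantile. The window prevents this. Every window contains the median, so each refinement of the grid adds only one possible output.

Randomly shifted dyadic grids are familiar from Arora (1998). Coarse dyadic points between data values also appear in private interior-point algorithms (Bun et al., 2015). What we need from (4) is that it is stable, preserves order and increases no expected convex loss.

### 3.2 Comparison with convex surrogates on a toy example

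Take two similar individuals whose label frequencies are $\eta$ and $1-\eta$. As $\eta$ grows, a good learner should keep their scores within $\gamma$ of each other, and then separate them abruptly. The minimizer of a convex surrogate moves continuously and cannot do so.

**Proposition 1 (Convex surrogates).** *Let $\lambda=\tau$ and $\gamma\le 2F$. Let $\psi:\mathbb R\to\mathbb R$ be convex and nondecreasing, possibly depending on $F,\gamma,\tau$. Suppose that on every sample, a minimizer of $L_n(f)+\sum_ip_i\psi(\omega_i(f)-\gamma)$ has factor $C$ with no slack. Then*
$$
C\ge\frac{\log(1+e^{-\gamma/2})-\log(1+e^{-F})}{\tau}.
$$

## 4. Theoretical analysis

In this section, we bound the factor of window rounding and show that it is optimal. Running times are polynomial in the input length and $(F+\gamma)/\theta$. We ignore the arbitrarily small error from evaluating losses numerically. All proofs are in the Appendix.

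### 4.1 Upper bounds

**Theorem 1 (Factor for SLIDE).**

*(i) A deterministic polynomial-time algorithm returns a model with factor $C^*$ and slack $\theta(1+C^*\lambda/\tau)$.*

*(ii) For every $\alpha\ge0$, one can compute in polynomial time a distribution over models such that*
$$
\mathbf E L_n(\hat f)\le\min_{f:\ \phi^{\rm slide}_{n,\tau}(f)\le\alpha}L_n(f)+\theta,\qquad
\mathbf E\phi^{\rm slide}_{n,\tau}(\hat f)\le C^*(\alpha+\theta/\tau).
$$

The factor does not depend on $\theta$, so the slack can be made arbitrarily small. For the original constraint, the accuracy $\theta$ takes the place of the width.

**Theorem 2 (Factor for UIF).** *Let $\theta=\gamma2^{-J}$ for an integer $J\ge0$, and let $C=8F/\gamma+4J+16$. A deterministic polynomial-time algorithm returns $\hat f$ such that, for every model $f$,*
$$
L_n(\hat f)+\lambda\phi_n(\hat f)\le L_n(f)+C\lambda\phi_n(f)+\theta .
$$
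*For every $\alpha\ge0$, one can also compute a distribution over models with $\mathbf E\phi_n(\hat f)\le C\alpha$ and $\mathbf EL_n(\hat f)\le\min_{\phi_n(f)\le\alpha}L_n(f)+\theta$.*

### 4.2 Lower bound

**Theorem 3 (Optimality).** *Assume the Unique Games Conjecture (Khot, 2002). There is an absolute constant $c_0>0$ with the following property. Fix $0<\gamma\le1$, $F\ge3\gamma$, $\tau>0$ and*
$$
1\le C\le c_0\Big(\frac{F}{\max(\gamma,\tau)}+J\Big).
$$
*Then there are $\lambda,\delta>0$ and $t_0\in\mathbb R$ such that, given a sample in Euclidean space and $\epsilon$, it is NP-hard to distinguish the following cases.*

- *Some model satisfies $L_n(f)+C\lambda\phi_n(f)\le t_0$.*
- *Every model satisfies $L_n(f)+\lambda\phi^{\rm slide}_{n,\tau}(f)\ge t_0+\delta$.*

The dimension is part of the input. Since $\phi^{\rm slide}_{n,\tau}\le\phi_n$, an algorithm returning triples with factor $C$ and slack below $\delta$ would distinguish the two cases. Thus Theorem 1(i) is optimal up to a constant. Letting $\tau\to0$ shows that, for UIF itself, no fixed factor is attainable at every accuracy, even when $F=3\gamma$.

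### 4.3 Remarks on $\tau$

There are two regimes. When $\tau\ge\gamma$, the hinge relaxation already has the optimal worst-case factor up to a constant. The experiments of Kim et al. (2022), with $\gamma=0.01$ and $\tau\in(0.01,0.2)$, lie in this regime.

When $\tau<\gamma$, halving the width doubles the factor of the hinge but adds only 4 to $C^*$. The asymptotic theory of Kim et al. (2022) takes $\tau_n$ polynomially small in $n$. For fixed $F$ and $\gamma$, the hinge guarantee is then polynomial in $n$, while window rounding has factor $O(\log n)$.

## 5. Conclusion and discussion

Narrowing the SLIDE has an unavoidable computational price, but the price is only logarithmic. The algorithm relies on a special feature of UIF: all individuals share one tolerance $\gamma$, so the rounding has to commute with only one translation.

The results are worst-case statements about the empirical problem, and the constants, especially $c_0$, are not optimized. The guarantees for the constrained problem hold in expectation over a random model. We leave open whether a comparable factor is attainable for a fixed architecture or for vector-valued scores.

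# Appendix

## A. Notations and definitions

We write $\sigma(s)=1/(1+e^{-s})$ and $Q_X(u)=\min\{t:\mathbf P(X\le t)\ge u\}$. Stochastic dominance $X\preceq Y$ means $Q_X\le Q_Y$. The function $\nu_\tau$ is nondecreasing and subadditive on $\mathbb R$.

If the intervals of two triples meet, then $|s-s'|\le r+r'$. The *narrow* triple at $s$ has interval $[s-\gamma,s+\gamma]\cap[-F,F]$, and the *wide* triple has interval $[-F,F]$. Two narrow intervals meet exactly when $|s-s'|\le2\gamma$.

**Definition 1 (Pattern).** A *pattern* is a finite set $H$ whose elements are *anchors*, *beads* or *ports*. Each anchor $h$ has a label frequency $\eta_h\in[0,1]$. Some unordered pairs of distinct elements are *internal links*, and some ordered pairs of distinct elements are *external links*.

**Definition 2 (Configuration).** A *configuration* $c$ assigns a triple to each element so that internally linked intervals meet. We write $c\to c'$ if, for every external link $(h,h')$, the interval of $h$ in $c$ meets the interval of $h'$ in $c'$. A configuration is *proper* if all anchors and beads have radius at most $\gamma$.

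The *excess* of a port is $e_h=(r_h-\gamma)_+$. The port is *open* if $e_h\ge\tau$, and *closed* otherwise. We put
$$
L(c)=\sum_{\rm anchors}\ell_{\eta_h}(s_h),\qquad
\Phi_\tau(c)=\sum_{\rm ports}\nu_\tau(e_h),\qquad
\Phi(c)=\sum_{\rm ports}\mathrm I(e_h>0).
$$

## B. Technical lemmas

**Lemma 1 (Models and triples).** *Every model gives consistent triples with $s_i=f(\mathbf x_i)$ and $r_i=\omega_i(f)$. Conversely, consistent triples give an explicit model with $f(\mathbf x_i)=s_i$ and $\omega_i(f)\le r_i$.*

**Lemma 2 (Window rounding).** *Let $X,Y$ be jointly distributed, with finitely many values, all in $\theta\mathbb Z$.*

*(a) $R(X)$ lies between the least and the greatest value of $X$, and $R(X+\gamma)=R(X)+\gamma$.*

*(b) If $X\preceq Y$, then $R(X)\le R(Y)$ for every outcome of the random choices.*

*(c) $\mathbf E\ell(R(X))\le\mathbf E\ell(X)$ for every convex $\ell$. In particular, $\mathbf ER(X)=\mathbf EX$.*

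*(d) If $|X|\le F$, then $\mathbf E\nu_\tau(R(X)-R(Y))\le\frac12C^*\,\mathbf E\nu_\tau(X-Y)$.*

**Lemma 3 (Guruswami and Lee, 2016).** *Assume the Unique Games Conjecture. For every integer $k\ge3$ and every sufficiently small $\zeta>0$, it is NP-hard to distinguish the following cases for a directed graph on a vertex set $V$.*

- *(Yes) There is a partition $V_0,V_1,\dots,V_k$ of $V$ with $|V_0|\le\zeta|V|$ such that every arc with no end in $V_0$ goes from some $V_t$ to $V_{t+1}$, where $V_{k+1}=V_1$.*
- *(No) Every set of at least $\zeta|V|$ vertices contains a directed cycle, and in particular an arc.*

The next lemma turns a finite example into a hardness result. It follows the general idea of converting linear programming gaps into Unique Games hardness (Manokaran et al., 2008).

**Lemma 4 (Lifting).** *Let $C\ge1$, $\rho>0$ and $k\ge3$. Suppose that a pattern has proper configurations $c_1\to\cdots\to c_k\to c_1$ such that*
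$$
\frac1k\sum_{t=1}^k\{L(c_t)+C\rho\,\Phi(c_t)\}
<\min\{L(c)+\rho\,\Phi_\tau(c):\ c\text{ proper},\ c\to c\}. \tag{5}
$$
*Then the conclusion of Theorem 3 holds for this $C$.*

## C. Proofs

### Proof of Lemma 1

Given $f$, let $a_i$ and $b_i$ be its infimum and supremum on the $\epsilon$-ball around $\mathbf x_i$. The first condition in (2) is immediate. The second holds because the midpoint of $\mathbf x_i$ and $\mathbf x_j$ lies in both balls.

Conversely, set $f(\mathbf x_i)=s_i$. At any other point put $f(\mathbf v)=\max\{a_i:\|\mathbf v-\mathbf x_i\|\le\epsilon\}$, or $0$ if this set is empty. By (2), the values of $f$ on the ball around $\mathbf x_j$ lie in $[a_j,b_j]$. ∎

### Proof of Lemma 2

**(a)** The point $\operatorname{sel}(a,b)$ lies in $[a,b]$, and every grid is invariant under translation by $\gamma$.

**(b)** Let $a\le a'$ and $b\le b'$. Suppose that $t'=\operatorname{sel}(a',b')$ is smaller than $t=\operatorname{sel}(a,b)$. Then $a\le a'\le t'<t\le b\le b'$, so both points lie in both intervals.

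If neither point is in $\Lambda_J$, both are midpoints, and $t\le t'$. This is a contradiction. Otherwise both intervals meet $\Lambda_J$. Each contains the point selected from the other, so they have the same coarsest grid $\Lambda_j$, and $t,t'\in\Lambda_j$. On heads this contradicts that $t$ is leftmost. On tails it contradicts that $t'$ is rightmost. Hence $\operatorname{sel}$ is nondecreasing in both arguments, which gives (b).

**(c)** Let $a,b\in\theta\mathbb Z$. The reflection $t\mapsto a+b-t$ preserves the law of the grids and exchanges the two sides of the coin. Thus $\operatorname{sel}(a,b)$ has mean $(a+b)/2$. On $[a,b]$, the function $\ell$ lies below its chord, so
$$
\mathbf E\ell(\operatorname{sel}(a,b))\le\tfrac12\{\ell(a)+\ell(b)\}.
$$
Averaging over $U$ gives $\mathbf E\ell(R(X))\le\int_0^1\ell(Q_X(u))\,du=\mathbf E\ell(X)$.

**(d)** Put $X'=X$ when $X\le Y+\tau$, and $X'=Y$ otherwise. With $z=\mathbf P(X>Y+\tau)$, we have
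$$
\mathbf E\nu_\tau(X-Y)=z+\mathbf E(X'-Y)_+/\tau. \tag{6}
$$
By subadditivity, it suffices to bound the contributions of $R(X')-R(Y)$ and of $R(X)-R(X')$.

The first bound is the argument of Crandall and Tartar (1980). By (b),
$$
(R(X')-R(Y))_+\le R(\max(X',Y))-R(Y).
$$
By (c), the right side has expectation $\mathbf E(X'-Y)_+$. Therefore
$$
\mathbf E\nu_\tau(R(X')-R(Y))\le\mathbf E(X'-Y)_+/\tau. \tag{7}
$$

For the second bound, fix $\xi$ and the coin. For $0<u\le1/2$, put $g(u)=\operatorname{sel}(Q_X(u),Q_X(u+\frac12))$. This function is nondecreasing, and every window contains the median $Q_X(1/2)$. Its values are of three kinds.

1. If the window meets $\Lambda_0$, the value is a point of $\Lambda_0\cap[-F,F]$.
2. If the coarsest grid is $\Lambda_j$ with $j\ge1$, the window lies in the open cell of $\Lambda_{j-1}$ containing the median. The value is the center of that cell, so there is at most one such value for each $j$.
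3. If the window meets no grid, the value lies in the cell of $\Lambda_J$ containing the median. This cell has length at most $\tau$.

Let $T=\bigcup_u[g(u)-\tau,g(u)]$. Values of the first kind contribute length at most $\min\{(2F/\gamma+1)\tau,\ 2F+\tau\}$. Hence
$$
\frac{|T|}{\tau}\le\frac{2F}{\max(\gamma,\tau)}+J+3. \tag{8}
$$
Define $W(u)=|T\cap(-\infty,g(u)]|/\tau$. It takes values in $[0,|T|/\tau]$. For $u'\le u$,
$$
\nu_\tau(g(u)-g(u'))\le W(u)-W(u').
$$

Since $\mathbf P(X\ne X')\le z$, we have $Q_{X'}(u)\ge Q_X(u-z)$ for $u>z$. Thus $R(X')\ge g(U-z)$ whenever $U>z$. For $z<1/2$, averaging over $U$ gives
$$
\mathbf E\nu_\tau(R(X)-R(X'))\le2z+2\int_z^{1/2}\{W(u)-W(u-z)\}\,du\le 2z+\frac{2z|T|}{\tau}.
$$
The final bound is trivial for $z\ge1/2$. By (8), it is at most $C^*z/2$. Adding (7) and using (6) proves (d). ∎

### Proof of Lemma 4

**Step 1: weights.** Give weight $w_h=1$ to anchors, $\lambda^{-1/2}$ to beads and $\rho/\lambda$ to ports. Give beads and ports the label frequency $1/2$. For any configuration, put
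$$
G(c)=\sum_hw_h\{\ell_{\eta_h}(s_h)+\lambda\nu_\tau(r_h-\gamma)\},
$$
$$
G^+(c)=\sum_hw_h\{\ell_{\eta_h}(s_h)+C\lambda\,\mathrm I(r_h>\gamma)\}.
$$
Let $G_*$ be the minimum of $G$ on the compact set $\{c:c\to c\}$.

As $\lambda\to\infty$, we have $G^+(c_t)\to L(c_t)+C\rho\Phi(c_t)$. The value $G_*$ stays bounded, as the all-zero configuration shows. Every limit point of the minimizers is therefore proper. Since $G\ge L+\rho\Phi_\tau$, the lower limit of $G_*$ is at least the right side of (5).

Fix a large $\lambda$. Perturb the weights and frequencies to rational numbers, and normalize the weights to sum to one. For some $\delta>0$, we then have
$$
\frac1k\sum_tG^+(c_t)\le G_*-5\delta. \tag{9}
$$

Choose $B$ with $0\le G\le G^+\le B$. By compactness, there is $\beta>0$ such that $G(c)\ge G_*-\delta$ whenever some $c'\to c''$ both lie within distance $\beta$ of $c$. Partition the configurations into $q$ cells of diameter at most $\beta$. Take a graph from Lemma 3 with $qB\zeta\le\delta$.

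**Step 2: the sample.** Form an undirected graph on $V\times H$. Join $(u,h)$ to $(u,h')$ for each internal link $\{h,h'\}$. Join $(u,h)$ to $(v,h')$ for each arc $u\to v$ and each external link $(h,h')$.

Let $m=|V||H|$. Represent each vertex by its edge-incidence vector, padded with private coordinates so that it has exactly $m$ ones. Squared distances are $2m-2$ for adjacent vertices and $2m$ otherwise. Choose a rational $\epsilon$ with $2m-2\le4\epsilon^2<2m$. Then distinct inputs are more than $\epsilon$ apart, and are within $2\epsilon$ exactly when they are adjacent. Repeat the input $(u,h)$ in proportion to $w_h$, with label frequency $\eta_h$.

Consistent triples for this sample are exactly the families of configurations $(c_u)_{u\in V}$ with $c_u\to c_v$ for every arc. By Lemma 1, the minima of the two objectives in Theorem 3 are the minimal averages of $G^+(c_u)$ and of $G(c_u)$.

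**Step 3: the two cases.** In the Yes case, use wide triples throughout $V_0$. Assign $c_{t+j}$ to $V_t$, where $j$ is a uniformly random cyclic shift. By (9), some shift has average $G^+$ at most $G_*-5\delta+B\zeta\le G_*-4\delta$.

In the No case, take any consistent family and group the vertices by the cell containing $c_u$. A group of size at least $\zeta|V|$ contains an arc, so all its members have $G(c_u)\ge G_*-\delta$. The other groups hold a fraction at most $q\zeta$ of the vertices. The average of $G$ is therefore at least $G_*-2\delta$.

Any rational $t_0\in[G_*-4\delta,G_*-3\delta]$ completes the proof. ∎

### Proof of Theorem 1

Let $\pi(t)$ be $\theta\lfloor t/\theta\rfloor$, raised to the least point of $\theta\mathbb Z\cap[-F,F]$ if it falls below $-F$. This map is nondecreasing and moves points of $[-F,F]$ by at most $\theta$. For $t\le t'$,
$$
\pi(t')-\pi(t)\le\theta\lceil(t'-t)/\theta\rceil. \tag{10}
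$$
Apply $\pi$ to the triples of any model $f$. This gives a deterministic feasible solution of the linear program. Its risk is at most $L_n(f)+\theta$, and its SLIDE value is at most $\phi^{\rm slide}_{n,\tau}(f)+\theta/\tau$.

Now round an optimal solution. By Lemma 2(a) and (b), the output consists of consistent triples. By (c), its expected risk is at most the risk term in (3). Its radii $\hat r_i$ satisfy
$$
\nu_\tau(\hat r_i-\gamma)\le\nu_\tau\big(R(B_i)-R(S_i+\gamma)\big)+\nu_\tau\big(R(S_i)-R(A_i+\gamma)\big).
$$
Applying (d) to each term gives
$$
\mathbf E\nu_\tau(\hat r_i-\gamma)\le C^*\,\mathbf E\nu_\tau(r_i-\gamma). \tag{11}
$$
The expected objective is therefore at most the optimal value of (3).

There are $2\gamma/\theta$ choices of $\xi$ and the coin. The quantiles are step functions of $U$ with polynomially many steps in total. We can thus list all outcomes and return the best one. With Lemma 1, this proves (i).

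For (ii), minimize the risk term of (3) under the additional constraint $\sum_ip_i\mathbf E\nu_\tau(r_i-\gamma)\le\alpha+\theta/\tau$. Then apply Lemma 2(c) and (11). ∎

### Proof of Theorem 2

Run the same algorithm with $\tau=\theta$. Since $\gamma\in\theta\mathbb Z$, inequality (10) shows that a radius at most $\gamma$ remains at most $\gamma$ under $\pi$. The discretization of $f$ therefore has SLIDE value at most $\phi_n(f)$, with no additive error.

Moreover, $\Lambda_J=\theta\mathbb Z$ meets every window. All output entries thus lie in $\theta\mathbb Z$, where $\nu_\theta(z)=\mathrm I(z>0)$. Both claims follow as in Theorem 1, using the bound $\alpha$ in the additional constraint. ∎

### Proof of Theorem 3

We construct one pattern for each term and apply Lemma 4.

**Case 1: the logarithmic term.** Let $K\ge1$ be an integer with $16^K\le\gamma/\tau$. Put
$$
N=4^K,\qquad \kappa=\frac{\gamma}{20N},\qquad \rho=170\kappa^2,\qquad
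y_h=\sum_{j=1}^K2^{-j}\cos\frac{2\pi h}{4^j}\quad(h\in\mathbb Z_N).
$$
Then $|y_h|\le1$, $\sum_hy_h=0$ and $\rho/\tau\ge2\kappa N$.

Each cosine sums to zero over a full period. Hence, for a cyclic interval $I$, the sum $Y_I=\sum_{h\in I}y_h$ satisfies
$$
|Y_I|\le\sum_j\min(2^{-j}|I|,\,2^j)\le4\sqrt{|I|}. \tag{12}
$$
This bound will limit the gain from one open port to $O(\kappa^2)$ in a single configuration. A cycle of configurations will gain this order at each of the $K$ scales, while opening each port only once.

*The pattern.* For each $h\in\mathbb Z_N$, take two anchors $h^+$ and $h^-$, one bead and one port. The bead is internally linked to both anchors, and the port to $h^+$. External links go from the port to $(h-1)^-$ and $(h+1)^-$. The label frequencies are
$$
\eta_{h^+}=\sigma(2\gamma)+\kappa(N+y_h),\qquad \eta_{h^-}=\sigma(-2\gamma)-\kappa N.
$$
They lie in $[0,1]$, because $\kappa(N+1)\le1/16<\sigma(-2)$.

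Write the scores of $h^+$ and $h^-$ as $2\gamma+u_h$ and $-2\gamma+v_h$. Let $L_0$ be the value of $L$ at $u=v=0$. Let $D_\pm$ be the remainder of the first-order Taylor expansion of $\log(1+e^s)$ at $\pm2\gamma$. Then
$$
L(c)-L_0=\sum_h\{D_+(u_h)+D_-(v_h)-\kappa y_hu_h+\kappa N(v_h-u_h)\}. \tag{13}
$$
We have $0\le D_\pm(u)\le u^2/8$. For $|t|\le\kappa$ and $p=\sigma(2\gamma)$, convex duality and the bound of the Kullback–Leibler divergence by the $\chi^2$ divergence give
$$
D_+(u)-tu\ge-\mathrm{KL}\big(\mathrm{Ber}(p+t)\,\|\,\mathrm{Ber}(p)\big)\ge-\frac{t^2}{p(1-p)}\ge-10t^2. \tag{14}
$$

*The right side of (5).* Let $c$ be proper with $c\to c$. The bead gives $g_h:=v_h-u_h\ge0$. The port, with excess $e_h$, gives
$$
u_h\le v_{h\pm1}+2e_h=u_{h\pm1}+g_{h\pm1}+2e_h. \tag{15}
$$

Let $I$ be a maximal cyclic interval of closed ports. By (15), any two values of $u$ on $I$ differ by at most $\Delta_I=\sum_{h\in I}(g_h+2e_h)$. Among these values, choose $\bar u$ minimizing $D_+$. Then
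$$
\sum_{h\in I}\{D_+(u_h)-\kappa y_hu_h\}\ge|I|D_+(\bar u)-\kappa Y_I\bar u-\kappa N\Delta_I.
$$
Since the ports of $I$ are closed and $\rho/\tau\ge2\kappa N$, we also have
$$
\sum_{h\in I}\{\kappa Ng_h+\rho\nu_\tau(e_h)\}\ge\kappa N\Delta_I.
$$
Apply (14) with $t=\kappa Y_I/|I|$, and then (12). The contribution of $I$ to $L-L_0+\rho\Phi_\tau$ is at least
$$
-10\kappa^2Y_I^2/|I|\ge-160\kappa^2.
$$

By (14), an index with an open port contributes at least $\rho-10\kappa^2=160\kappa^2$. If some port is open, there are at least as many open ports as maximal closed intervals. If none is open, then $I=\mathbb Z_N$ and $Y_I=0$. In both cases,
$$
L(c)+\rho\Phi_\tau(c)\ge L_0. \tag{16}
$$

*The left side of (5).* Index the configurations by the pairs $(j,t)$ with $1\le j\le K$ and $0\le t<4^j$, in lexicographic order. Put
$$
b_j=\frac{\kappa2^{-j}}{289},\qquad
z_h^{j,t}=b_j\Big(\cos\frac{2\pi h}{4^j}+\frac{2\pi t}{4^j}-16\Big).
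$$
Give $h^\pm$ the narrow triple at $\pm2\gamma+z_h^{j,t}$. Give the bead and the port the narrow triple at $z_h^{j,t}$. In the last configuration only, make all ports wide. Since $-\gamma\le-17b_j\le z_h^{j,t}\le0$ and $F\ge3\gamma$, these are proper configurations.

For consecutive configurations $z$ and $z'$, the external links require $0\le z'_{h\pm1}-z_h\le4\gamma$. The upper bound is clear. For fixed $j$, the lower bound holds because the cosine is 1-Lipschitz. When $j$ increases, it holds because
$$
z_h\le(2\pi-15)b_j\le-8.5\,b_j=-17b_{j+1}\le z'_{h\pm1}.
$$
The wide ports allow the last configuration to be followed by the first.

The cosines are mutually orthogonal on $\mathbb Z_N$, and each has squared norm $N/2$. Hence $\sum_hy_hz_h^{j,t}=Nb_j2^{-j}/2$. By (13), configuration $(j,t)$ satisfies
$$
L-L_0\le N\Big(\frac{289b_j^2}{4}-\frac{\kappa b_j2^{-j}}{2}\Big)=-\frac{N\kappa^24^{-j}}{1156}.
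$$
Summing over the whole cycle gives
$$
\sum\{L-L_0+C\rho\Phi\}\le N\kappa^2\Big(170C-\frac{K}{1156}\Big).
$$
Together with (16), this proves (5) whenever $C\le K/(2\cdot10^5)$.

**Case 2: the term $F/\max(\gamma,\tau)$.** This pattern adapts the length-bounded cut construction of Lee (2017). Let $k\ge3$ be an integer with $39k\max(\gamma,\tau)\le F$. Put
$$
N=4k+8,\qquad \Gamma=2\gamma\lceil2\tau/\gamma\rceil,\qquad D=(2N+2-k)\Gamma.
$$
Then $4\tau\le\Gamma\le6\max(\gamma,\tau)$ and $D/2\le F$.

*The pattern.* There are ports $1,\dots,N$, a low anchor with label frequency $\sigma(-D/2)$, and a high anchor with label frequency $\sigma(D/2)$. A *chain of length $2\gamma l$* is a path of $l$ links whose interior elements are new beads. We add three kinds of chains:

- from the low anchor to port $i$, of length $2i\Gamma$;
- from port $i$ to the high anchor, of length $2(N+1-i)\Gamma$;
- from port $i$ to port $j$ for $i<j$, of length $(2(j-i)-1)\Gamma$.

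The last link of each chain of the third kind is external, directed toward port $j$. All other links are internal.

The minimum $L_0$ of $L$ is attained only at the anchor scores $-D/2$ and $D/2$. By compactness, there is $\rho>0$ such that $L\ge L_0+\rho N/2$ whenever the high score exceeds the low score by at most $D-\Gamma$.

*The right side of (5).* Let $c$ be proper with $c\to c$. If at least $N/2$ ports are open, then $L+\rho\Phi_\tau\ge L_0+\rho N/2$.

Otherwise, choose $2k+4$ closed ports. Follow the chains from the low anchor through these ports, in increasing order, to the high anchor. Their total length is $(2N+2-(2k+3))\Gamma$. Each closed port allows an additional score difference of at most $2\tau\le\Gamma/2$. The anchor scores thus differ by at most
$$
\big(2N+2-(2k+3)+(k+2)\big)\Gamma=D-\Gamma.
$$
So $L+\rho\Phi_\tau\ge L_0+\rho N/2$ in this case as well.

*The left side of (5).* For $t=1,\dots,k$, let $c_t$ give the anchors their optimal scores. Give port $i$ the score $(2i-t)\Gamma-D/2$, clipped to $[-D/2,D/2]$.

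The end scores of every chain of the first two kinds differ by at most its length. The same is true of a chain from port $i$ in $c_t$ to port $j$ in $c_{t+1}$, for $t<k$. Interpolate the bead scores linearly and use narrow triples.

In $c_k$, make the ports wide. Give all beads on the chain from $i$ to $j$ the narrow triple at the score of port $j$ in $c_1$. Then $c_1\to\cdots\to c_k\to c_1$, and the left side of (5) is at most $L_0+C\rho N/k$. Hence (5) holds whenever $C<k/2$.

**Conclusion.** Take
$$
K=\Big\lfloor\tfrac14\log_2\frac\gamma\tau\Big\rfloor
\qquad\text{or}\qquad
k=\Big\lfloor\frac{F}{39\max(\gamma,\tau)}\Big\rfloor,
$$
according to whether $J$ or $F/\max(\gamma,\tau)$ is larger. The larger term is at least $C/(2c_0)$. With $c_0=10^{-7}$ and $C\ge1$, the conditions of the corresponding case hold. ∎

### Proof of Proposition 1

Take two inputs within distance $\epsilon$, with equal weights and label frequencies $\eta$ and $1-\eta$. In terms of triples, the surrogate objective is continuous and convex on a compact convex set, and strictly convex in the scores. The optimal score difference $\Delta(\eta)$ is therefore unique and continuous on $[1/2,1]$. By convexity, the minimizer has risk at least $\ell_\eta(\Delta/2)$. Its SLIDE value is at least $\nu_\tau(|\Delta|-\gamma)$.

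At $\eta=1/2$, comparison with the zero model in (1) gives $\Delta=0$.

Suppose that $\gamma<|\Delta(\eta)|<\gamma+\tau$ for some $\eta$. By continuity, we may take $\eta$ rational. Since $\lambda=\tau$ and $\ell_\eta$ is 1-Lipschitz, the left side of (1) is at least
$$
\ell_\eta(\Delta/2)+|\Delta|-\gamma>\ell_\eta\big(\operatorname{sign}(\Delta)\gamma/2\big).
$$
The last expression is the risk of a model with values in $[-\gamma/2,\gamma/2]$, whose penalty is zero. This contradicts (1).

By continuity, $|\Delta(1)|\le\gamma$. Comparing with the scores $\pm F$ at $\eta=1$ gives $\ell_1(\gamma/2)\le\ell_1(F)+C\tau$, which is the claim. ∎

## References

Arora, S., 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45.

Bun, M., Nissim, K., Stemmer, U., Vadhan, S., 2015. Differentially private release and learning of threshold functions. *FOCS*.

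Chekuri, C., Khanna, S., Naor, J., Zosin, L., 2004. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics* 18.

Crandall, M.G., Tartar, L., 1980. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS* 78.

Dwork, C., Hardt, M., Pitassi, T., Reingold, O., Zemel, R., 2012. Fairness through awareness. *ITCS*.

Guruswami, V., Lee, E., 2016. Simple proof of hardness of feedback vertex set. *Theory of Computing* 12.

Hochbaum, D.S., 2001. An efficient algorithm for image segmentation, Markov random fields and related problems. *Journal of the ACM* 48.

Jain, K., Vazirani, V.V., 2001. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* 48.

Khatti, Z., Robinson, D.P., Curtis, F.E., 2025. Fair supervised learning through constraints on smooth nonconvex unfairness-measure surrogates. arXiv:2505.15788.

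Khot, S., 2002. On the power of unique 2-prover 1-round games. *STOC*.

Kim, K., Ohn, I., Kim, S., Kim, Y., 2022. SLIDE: a surrogate fairness constraint to ensure fairness consistency. arXiv:2202.03165.

Kleinberg, J., Tardos, É., 2002. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM* 49.

Lee, E., 2017. Improved hardness for cut, interdiction, and firefighter problems. *ICALP*.

Manokaran, R., Naor, J., Raghavendra, P., Schwartz, R., 2008. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *STOC*.

Petersen, F., Mukherjee, D., Sun, Y., Yurochkin, M., 2021. Post-processing for individual fairness. *NeurIPS*.

Rothblum, G.N., Yona, G., 2018. Probably approximately metric-fair learning. arXiv:1803.03242.

Song, C., Yang, Y., Chang, X., Lu, X., Liu, Y., 2026. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613.

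Yao, W., Zhou, Z., Li, Z., Han, B., Liu, Y., 2024. Understanding fairness surrogate functions in algorithmic fairness. *Transactions on Machine Learning Research*.
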